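\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\dv{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\begin{document}

\title{On the chi-square tails of the likelihood ratio for unstable autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares statistics of an AR($p$) process have non-standard limit laws at unit roots, and sequential sampling has been proposed as a remedy. We show that, for small error probabilities, no remedy is needed. At a fixed sample size, the tail of the likelihood ratio statistic is equivalent to the tail of $\chi^2_p$, with constant exactly one. This holds uniformly on the closed stability region, whatever the number, position and multiplicity of the unit roots. The bound is non-asymptotic for Gaussian noise and persists in the limit for any i.i.d.\ noise with finite variance. The classical formula for repeated significance tests also remains valid. The cause is an exact property of the Fisher information: the volume of a Kullback--Leibler ball does not depend on its centre, even if the centre is on the boundary.
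\end{abstract}

\section{Introduction}

Let the observations follow the AR($p$) equation
\begin{equation}\label{model}
x_k=\theta'X_{k-1}+\eps_k,\qquad X_k=(x_k,\dots,x_{k-p+1})',\qquad X_0=0,
\end{equation}
where the $\eps_k$ are i.i.d.\ with mean zero and known variance $\sigma^2>0$. The least squares estimate (LSE) of $\theta$ is
$$
\theta(n)=M_n^{-1}\sum_{k=1}^nX_{k-1}x_k,\qquad M_n=\sum_{k=1}^nX_{k-1}X_{k-1}'.
$$
The stability region $\Lambda_p$ consists of those $\theta$ for which all zeros of $z^p-\theta_1z^{p-1}-\dots-\theta_p$, called the roots of $\theta$, have modulus less than one. The parameter set of the unstable model is its closure $[\Lambda_p]$.

For $\theta\in\Lambda_p$ the statistic
$$
Q_n(\theta)=\sigma^{-2}(\theta(n)-\theta)'M_n(\theta(n)-\theta)
$$
is asymptotically $\chi^2_p$. On the boundary this fails. Chan and Wei (1988) expressed the limits there through Brownian functionals, which change with the configuration of the unit roots. Further laws appear when the roots approach the circle as $n\to\infty$.

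Two responses to this difficulty have been developed. One lets the critical value depend on the parameter; see Mikusheva (2007) and Holberg and Ditlevsen (2023). The other changes the sampling plan. For $p=1$, Lai and Siegmund (1983) obtained normality uniformly on $[-1,1]$ by stopping when the observed information reaches a given level. Galtchouk and Konev (2008) studied the rule based on ${\rm tr}\,M_n$ for general $p$. They use the Yule--Walker equations to identify the limiting shape of $M_n$, and they need simple unit roots and a positive definite limit. Konev and Nazarenko (2020) modify the estimate and use $p$ stopping rules. The common aim is a confidence region for $\theta$ with one standard critical value on all of $[\Lambda_p]$.

We prove that the classical fixed-sample region already meets this aim at high confidence levels. Put $R_n(\eta)=\sum_{k=1}^n(x_k-\eta'X_{k-1})^2$. The Gaussian likelihood ratio statistic of the unstable model is
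\begin{equation}\label{W}
W_n(\theta)=\sigma^{-2}\Big(R_n(\theta)-\min_{\eta\in[\Lambda_p]}R_n(\eta)\Big).
\end{equation}
One has $W_n\le Q_n$, with equality when $\theta(n)\in[\Lambda_p]$. We show that the ratio of $\P_\theta(W_n(\theta)>t)$ to $\P(\chi_p^2>t)$ tends to one as $t$ grows, uniformly in $\theta\in[\Lambda_p]$.

The known instances of this phenomenon concern a single real root. The one-sided Dickey--Fuller critical values $-1.62$, $-1.95$, $-2.58$ nearly coincide with the two-sided normal ones. Abadir (1995) explained this from an explicit formula for the limit law; see also Larsson (1995). Chen and Deo (2009) found a similar closeness for the restricted likelihood. Much earlier, White (1957) derived a two-sided Student test from Leipnik's approximate law of the serial correlation coefficient. His calculation is essentially the case $p=1$ of Theorem \ref{tvol} below. Approximate laws of this type for higher orders go back to Daniels (1956). We know of no earlier sharp tail theorem covering arbitrary unit roots.

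The idea is as follows. A large value of $W_n(\theta)$ is typically produced by a sample that looks like a \emph{stable} process with some other parameter $\eta$. For such a sample the shape of $M_n$ is given by the Yule--Walker equations at $\eta$, and the regular theory applies. The true $\theta$ enters only through the measure of a Kullback--Leibler sphere around it, and this measure turns out not to depend on $\theta$. Computing error probabilities by integration over alternatives is a standard device of sequential analysis in regular models; see Lai and Siegmund (1977) and Chan and Lai (2000).

Section 2 states the results and proves the main one. Section 3 contains the geometric and probabilistic lemmas. The remaining theorems are proved in Section 4.

\section{Likelihood ratio statistic.\\ Uniform chi-square tails.}

The letters $C,c$ denote positive constants depending only on $p$, unless stated otherwise. In all proofs we take $\sigma=1$. Let
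$$
\Psi_p(t)=\P(\chi^2_p>t)=\frac{(t/2)^{p/2-1}e^{-t/2}}{\Gamma(p/2)}\,\big(1+O(1/t)\big).
$$

\begin{theorem}\label{tmain}
Suppose that the noise in (\ref{model}) is Gaussian, and let $\gamma=1/(64p^2)$. Then, for all $n>p$ and $1\le t\le\sqrt n$,
\begin{equation}\label{main}
\sup_{\theta\in[\Lambda_p]}\left|\frac{\P_\theta(W_n(\theta)>t)}{\Psi_p(t)}-1\right|\le Ct^{-\gamma}.
\end{equation}
The same bound holds for the event $\{Q_n(\theta)>t,\ \theta(n)\in\Lambda_p\}$.
\end{theorem}

Thus, if $\Psi_p(t)=\alpha$ and $t\le\sqrt n$, the region $\{\theta\in[\Lambda_p]:W_n(\theta)\le t\}$ misses the true parameter with probability $\alpha(1+o(1))$ as $\alpha\to0$, uniformly in $\theta$ and $n$.

\begin{remark}\rm
The theorem is about tails. At a fixed $t$ the ratio need not tend to one as $n\to\infty$; for $p=1$, $\theta=1$ the limit law of $W_n$ even has an atom at zero. We have not tried to optimize $\gamma$. No upper bound is claimed for the tail of $Q_n$ on the event that $\theta(n)$ is explosive.
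\end{remark}

For $\eta\in\Lambda_p$ let $F(\eta)$ be the stationary covariance matrix of $X_k$ when $\sigma=1$, that is, the Fisher information per observation. Define
$$
K(\eta,\theta)=(\eta-\theta)'F(\eta)(\eta-\theta),\qquad J(d\eta)=\sqrt{\det F(\eta)}\,d\eta,\qquad J_n=n^{p/2}J.
$$
Here $K/2$ is the Kullback--Leibler divergence per observation and $J$ is the Fisher volume on $\Lambda_p$.

\begin{theorem}\label{tvol}
The volume $J\{\eta:K(\eta,\theta)\le u\}$ is the same for all $\theta\in[\Lambda_p]$. For $s>0$,
$$
\int_{\Lambda_p}\frac{J(d\eta)}{(1+K(\eta,\theta))^{s}}=
\begin{cases}(\pi/s)^{p/2},&p\text{ even},\\[1mm]
(\pi/s)^{(p-1)/2}\,\sqrt\pi\,\Gamma(s+\frac12)/\Gamma(s+1),&p\text{ odd}.\end{cases}
$$
\end{theorem}

This is proved in the Appendix. The extra factor for odd $p$ is the Laplace transform of $(e^l-1)^{-1/2}$, which lies between $e^{-l/2}l^{-1/2}$ and $l^{-1/2}$. Inverting the transforms, we find that $v_n(y)=J_n\{nK\le y\}$ satisfies
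\begin{equation}\label{dens}
v_n(y)\le Cy^{p/2}\quad(y>0),\qquad v_n'(y)=\frac{\pi^{p/2}y^{p/2-1}}{\Gamma(p/2)}\big(1+O(y/n)\big)\quad(y\le n).
\end{equation}

{\it Example 2.1.} For $p=1$ put $\eta=\sin\phi$, so that $J=d\phi$. The ball $\{K\le\tan^2\beta\}$ is the interval with endpoints $\arcsin(\theta\cos\beta)\pm\beta$. Its length is $2\beta$ for every $|\theta|\le1$.

{\it Example 2.2.} For $p=2$ one has $J\{K\le u\}=\pi\log(1+u)$ for every centre in the closed stability triangle, including its three vertices.

\medskip
We now fix notation. For a function on the unit circle, $\av f$ is its mean, $\|f\|^2=\av{|f|^2}$, and $\|f\|_\infty$ is its supremum norm. Put
$$
a_\eta(z)=1-\sum_{j=1}^p\eta_jz^j,\qquad f_v(z)=\frac{\sum_{j=1}^pv_jz^j}{a_\eta(z)},\qquad G=f_{\eta-\theta}=\frac{a_\theta}{a_\eta}-1 .
$$
Then $v'F(\eta)v=\|f_v\|^2$ and $K=\|G\|^2$. With $\theta$ fixed, we regard $K$ and
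$$
A=\|1+G\|_\infty,\qquad B=\sup_{0\ne v\in\mathbb C^p}\|f_v\|_\infty^2/\|f_v\|^2
$$
as functions of $\eta\in\Lambda_p$. Note that $1\le A\le1+\sqrt{KB}$. By (\ref{B}) below, $1/B$ is comparable to the distance from the roots of $\eta$ to the unit circle. Finally, let
\begin{gather*}
S=\sum_{k=1}^nX_{k-1}(x_k-\eta'X_{k-1}),\qquad Z=(nF)^{-1/2}S,\\
\bar M=(nF)^{-1/2}M_n(nF)^{-1/2},\qquad D=R_n(\theta)-R_n(\eta).
\end{gather*}
For Gaussian noise $d\P_\theta/d\P_\eta=e^{-D/2}$. Also $Q_n(\theta)=D+Z'\bar M^{-1}Z$.

We put $\delta=1/(8p^2)$. A quantity is called \emph{negligible} if it is $O(t^{-k})$ for every $k$, uniformly in $\theta$, in $n\ge t^2$ and in the $\eta$ under consideration. Fix smooth functions $\varphi,\psi$ with values in $[0,1]$ such that $\varphi=1$ on $[\frac23,\frac32]$, $\varphi=0$ outside $[\frac12,2]$, $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$.

\medskip
{\sl Proof of Theorem \ref{tmain}.} We may assume that $t$ is large. Write $W=W_n(\theta)$ and $Q=Q_n(\theta)$. Let $\chi_0=\varphi(nK/t)\psi(B\sqrt t/n)$ on $\Lambda_p$ and $\chi_0=0$ elsewhere. Define the statistic $\rho\in[0,1]$ as the integral of $\chi_0$ with respect to the law $\mathcal N(\theta(n),M_n^{-1})$. Let $E$ be either of the two events in the theorem. Since $E\subset\{W>t\}$, it suffices to prove
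\begin{align}
\E_\theta[\rho;E]&=\Psi_p(t)\big(1+O(t^{-\delta/4})\big),\label{part1}\\
\E_\theta[1-\rho;W>t]&\le Ct^{-\delta/8}\Psi_p(t).\label{part2}
\end{align}

{\it Step 1. Regular parameters.} Let $\eta$ satisfy $B\le2n/\sqrt t$ and $nK\asymp t$. If $n\|f_v\|^2\le t^{1/4}$, then $\|f_v\|_\infty^2\le2t^{-1/4}$. We have $a_{\eta+v}=a_\eta(1-f_v)$, and the function $G$ at $\eta+v$ equals $(G+f_v)/(1-f_v)$. Therefore, as $t\to\infty$,
\begin{equation}\label{stab}
\eta+v\in\Lambda_p,\qquad B(\eta+v)/B(\eta)\to1,\qquad K(\eta+v)/K(\eta)\to1 .
\end{equation}
By Lemma \ref{lmom}, outside an event of negligible $\P_\eta$-probability,
\begin{equation}\label{good}
\|\bar M-I\|\le t^{-1/5},\qquad |Z|\le t^{1/20}.
\end{equation}
When (\ref{good}) holds, (\ref{stab}) applies to $v=\theta(n)-\eta$. Then $\theta(n)\in\Lambda_p$, $W=Q$, and $|Q-Y|\le2t^{-1/10}$ with $Y=D+|Z|^2$.

{\it Step 2. Proof of (\ref{part1}).} Since $Q=D+(\eta-\theta(n))'M_n(\eta-\theta(n))$, Fubini's theorem and a change of measure give
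\begin{equation}\label{mix}
\E_\theta[\rho;E]=(2\pi)^{-p/2}\int\chi_0(\eta)\,\E_\eta\big[\sqrt{\det\bar M}\,e^{-Q/2};E\big]\,J_n(d\eta).
\end{equation}
On $E$ we have $Q>t$, and the support of $\chi_0$ has volume $O(t^{p/2})$. Hence the failure of (\ref{good}) contributes $e^{-t/2}$ times a negligible quantity. Put
$$
t_\pm=t\pm2t^{-1/10},\qquad g_\pm(y)=e^{-(y-t_\pm)/2}\,1\{0<y-t_\pm\le\log^2t\}.
$$
When (\ref{good}) holds, $\sqrt{\det\bar M}\,e^{-(Q-t)/2}1_E$ lies between $(1-Ct^{-1/10})g_+(Y)$ and $(1+Ct^{-1/10})g_-(Y)$, up to a negligible term. By Lemma \ref{lsm} and (\ref{dens}),
\begin{align*}
\int\chi_0\,\E_\eta g_\pm(Y)\,dJ_n&=\int g_\pm(nK)\,dJ_n+O(t^{p/2-1-\delta/4})\\
&=\frac{2\pi^{p/2}t^{p/2-1}}{\Gamma(p/2)}\big(1+O(t^{-\delta/4})\big).
\end{align*}
Substitution in (\ref{mix}) yields (\ref{part1}).

{\it Step 3. A mixture bound for the remainder.} Let $\tilde\theta$ be a measurable minimizer of $R_n$ on $[\Lambda_p]$. For a small constant $r$, chosen below, consider
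$$
N=\{\eta\in\Lambda_p:\ nK(\eta,\tilde\theta)\le r^2,\ B(\eta)\le bn\}.
$$
Apply (\ref{dens}) and Lemma \ref{llayer} with centre $\tilde\theta$. If $b=b(p,r)$ is large enough, they give $J_n(N)\ge cr^p$ for every sample. For $\eta\in N$,
$$
W-D=R_n(\eta)-R_n(\tilde\theta)\le2(\tilde\theta-\eta)'S\le2r|Z|.
$$
Inserting the factor $J_n(N)/(cr^p)\ge1$ and changing the measure, we get
\begin{equation}\label{rem}
\E_\theta[1-\rho;W>t]\le Cr^{-p}\int_{B\le bn}\E_\eta\big[(1-\rho)e^{-D/2};\,D>t-2r|Z|\big]\,dJ_n.
\end{equation}
On the event $\{D>t-2r|Z|\}$,
\begin{gather*}
e^{-(D-t)/2}\le t^{\delta/8}\,1\{|D-t|\le\log^2t\}+\xi\,e^{-(D-t)_+/4},\\
\xi=e^{r|Z|}\,1\{r|Z|>(\delta/8)\log t\}+e^{-(\log^2t)/4}.
\end{gather*}
By Lemma \ref{lmom}, $|Z|$ has a bounded exponential moment. We can therefore fix $r=r(p)$ so that $\E_\eta\xi^2\le Ct^{-4}$. By Lemma \ref{lsmall},
\begin{equation}\label{far}
\E_\eta e^{-(D-t)_+/2}\le C_k\min\{1,(t/nK)^k\}\qquad(B\le bn).
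\end{equation}
The Cauchy--Schwarz inequality and (\ref{dens}) show that the term with $\xi$ contributes $O(t^{p/2-2}e^{-t/2})$ to (\ref{rem}). Thus (\ref{part2}) will follow from
\begin{equation}\label{left}
\int_{B\le bn}\E_\eta\big[1-\rho;\,|D-t|\le\log^2t\big]\,dJ_n\le Ct^{p/2-1-\delta/4}.
\end{equation}

{\it Step 4. Proof of (\ref{left}).} We cover $\{B\le bn\}$ by five sets.

(a) $nK>t^{1+\delta}$. By Lemma \ref{lsmall} the integrand is at most $C_k(t/nK)^k$. By (\ref{dens}) its integral is negligible.

(b) $nK\le t^{1+\delta}$ and $A^2>t^{1-\delta}$. Here $KB\ge t^{1-\delta}/2$. Lemma \ref{llayer} with $u=t^{1+\delta}/n$ bounds the volume of this set by $Ct^{(1+\delta)p/2-(1-\delta)/(2p)}$. The density bound in Lemma \ref{lsmall} shows that the integrand is at most $Ct^{\delta-1}\log^2t$. By the choice of $\delta$, the product is $O(t^{p/2-1-\delta})$.

(c) $nK\le t^{1+\delta}$, $A^2\le t^{1-\delta}$ and $|nK-t|>t/4$. The event in (\ref{left}) implies $|D-nK|\ge\max(t,nK)/10$. By Lemma \ref{lmom}, the $L^q$ norm of $D-nK$ is at most $C_qt^{-\delta/2}\max(t,nK)$ for every $q$. So the contribution is negligible.

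(d) $|nK-t|\le t/4$, $A^2\le t^{1-\delta}$ and $B>n/(2\sqrt t)$. On this set the function
$$
\chi=\varphi(nK/t)\,\psi(A^2t^{\delta-1})\,\psi\big(B/(bn)\big)\,\big(1-\psi(4B\sqrt t/n)\big)
$$
equals one. Apply both parts of Lemma \ref{lsm} with $Y=D$ and with $g$ the indicator of $[t-\log^2t,\,t+\log^2t]$. They give the bound $Ct^{p/2-1-\delta/4}$.

(e) $|nK-t|\le t/4$ and $B\le n/(2\sqrt t)$. When (\ref{good}) holds, the law $\mathcal N(\theta(n),M_n^{-1})$ gives negligible mass to the complement of $\{\eta+v:n\|f_v\|^2\le t^{1/4}\}$. On that ellipsoid $\chi_0=1$, by (\ref{stab}). Hence $\E_\eta(1-\rho)$ is negligible.

This proves (\ref{left}) and Theorem \ref{tmain}. $\Box$

\medskip
In the limit $n\to\infty$ the noise need not be Gaussian.

\begin{theorem}\label{tiid}
Let the $\eps_k$ be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Then, for every $t>1$,
$$
\limsup_{n\to\infty}\sup_{\theta\in[\Lambda_p]}\left|\frac{\P_\theta(W_n(\theta)>t)}{\Psi_p(t)}-1\right|\le Ct^{-\gamma}.
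$$
This remains true if $\sigma^2$ in (\ref{W}) is replaced by $n^{-1}\min_{[\Lambda_p]}R_n$.
\end{theorem}

The last result concerns sequential observation.

\begin{theorem}\label{tseq}
Suppose that the noise is Gaussian and fix $L>1$. As $t\to\infty$, uniformly in $n\ge t^2$ and $\theta\in[\Lambda_p]$,
\begin{equation}\label{seq}
\P_\theta\Big(\max_{n\le k\le Ln}W_k(\theta)>t\Big)=(1+o(1))\,\frac t2\,\Psi_p(t)\log L .
\end{equation}
\end{theorem}

The right side is the classical expression for repeated tests on the drift of a $p$-dimensional Brownian motion. It bounds the error probability of the region $\{\theta:W_\tau(\theta)\le t\}$ for every stopping time $\tau$ with values in $[n,Ln]$. Theorems \ref{tiid} and \ref{tseq} are proved in the Appendix.

\section{Auxiliary propositions.}

Throughout this section $\theta\in[\Lambda_p]$ is arbitrary, and no constant depends on it. We write $\lambda_j$ for the roots of $\theta$ and $\zeta_j$ for those of $\eta\in\Lambda_p$. The Takenaka--Malmquist functions
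$$
e_k(z)=\frac{z\sqrt{1-|\zeta_k|^2}}{1-\zeta_kz}\prod_{j<k}\frac{z-\bar\zeta_j}{1-\zeta_jz},\qquad k=1,\dots,p,
$$
form an orthonormal basis of $\{f_v:v\in\mathbb C^p\}$. Hence $B=\|\sum_k|e_k|^2\|_\infty$ and
\begin{equation}\label{B}
1\le B\,\big(1-\max_j|\zeta_j|\big)\le2p .
\end{equation}
Put $w=|1+G|^2$. Jensen's formula gives $\av{\log w}=0$, so
\begin{equation}\label{Kw}
K=\av w-1=\av{w-1-\log w}.
\end{equation}
Let $\partial_v$ denote differentiation with respect to $\eta$ in the direction $v\in\mathbb R^p$. From $a_{\eta+v}=a_\eta(1-f_v)$ we obtain
\begin{equation}\label{der}
\begin{gathered}
\partial_vf_{v_1}=f_vf_{v_1},\qquad\partial_vG=(1+G)f_v,\qquad\partial_vw=2w\Re f_v,\\
v_1'(\partial_vF)v_2=2\av{f_{v_1}\bar f_{v_2}\Re f_v},\qquad|\partial_v\log A|+|\partial_v\log B|\le5\|f_v\|_\infty .
\end{gathered}
\end{equation}
The functions $A$ and $B$ are locally Lipschitz, and the last inequality holds almost everywhere.

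One elementary estimate will be used twice. Suppose $K\le u$. Let $z$ and $z_*$ lie on the same ray from the origin, with $1\le|z|\le1+u$ and $|z_*|=1+16u$. We have
\begin{equation}\label{out}
1+G(1/z)=\prod_j\frac{z-\lambda_j}{z-\zeta_j},\qquad|G(1/z)|^2\le\frac{u}{|z|^2-1},
\end{equation}
and the same relations hold at $z_*$. In particular $|1+G(1/z_*)|\ge1/2$. With $d=\min_j|z-\lambda_j|$, it follows that
\begin{equation}\label{ray}
|1+G(1/z)|\ge\frac12\Big(\frac d{d+16u}\Big)^p\prod_j\frac{|z_*-\zeta_j|}{|z-\zeta_j|}.
\end{equation}
Each factor of the last product is at least one.

The first lemma says that little of a ball lies near the boundary of $\Lambda_p$.

\begin{lemma}\label{llayer}
For $0<u\le1/2$ and $m>0$,
$$
J\{K\le u,\ uB\ge m\}\le Cm^{-1/(2p)}u^{p/2}.
$$
\end{lemma}

{\sl Proof.} By (\ref{dens}) we may assume $\epsilon=2p/m\le1$. Call $y=1-|\zeta|$ the depth of a root $\zeta$. By (\ref{B}), every $\eta$ in our set has a root of depth at most $\epsilon u$.

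Let $K\le u$ and let $\zeta$ be a root of $\eta$ of depth $y\le u$. Take $z=(1+y)\zeta/|\zeta|$ in (\ref{ray}). The factor corresponding to $\zeta$ is at least $8u/y$. By (\ref{out}) the left side is at most $2\sqrt{u/y}$. Thus $(d/(d+16u))^p\le\frac12\sqrt{y/u}$, which implies
\begin{equation}\label{loc}
\min_j|\zeta-\lambda_j|\le d+2y\le Cu\,(y/u)^{1/(2p)}.
\end{equation}

Write $a_\eta=a_1\cdots a_l\,a_*$. Here $a_1,\dots,a_l$ are the irreducible real factors with roots of depth at most $u$, and $a_*$, of order $k$, carries the other roots. A variation of $\log a_\eta$ is the sum of the variations of the logarithms of the factors. By Fischer's inequality for Gram determinants, the pull-back of $J$ under multiplication is therefore dominated by the product of the Fisher volumes of the factors. There are finitely many patterns of degrees, so it suffices to estimate this product measure.

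For a linear factor the volume element is $d\zeta/\sqrt{1-\zeta^2}$. Depths up to $\epsilon u$ thus have volume at most $C\sqrt{\epsilon u}$.

A quadratic factor with roots $|\zeta|e^{\pm i\omega}$ has partial autocorrelations $\alpha_1=2|\zeta|\cos\omega/(1+|\zeta|^2)$ and $\alpha_2=-|\zeta|^2$. By (\ref{Jalpha}) its volume element is at most $y^{-1}dy\,d\omega$. For given $y$, (\ref{loc}) confines $\omega$ to a set of length $Cu(y/u)^{1/(2p)}$. Hence depths up to $\epsilon u$ have volume at most $C\epsilon^{1/(2p)}u$.

We use these bounds with the given $\epsilon$ for one factor and with $\epsilon=1$ for the others. The possible $(a_1,\dots,a_l)$ then have measure at most $C\epsilon^{1/(2p)}u^{(p-k)/2}$.

Now fix $a_1,\dots,a_l$. Let $a_*$ and $\tilde a_*$ be two choices of the last factor for which $K\le u$, and put $\ell=\log|\tilde a_*/a_*|^2$. By (\ref{Kw}), $\av{\min(1,\log^2w)}\le Cu$ for both choices. So $\av{\min(1,\ell^2)}\le Cu$. The function $\ell$ has mean zero and Lipschitz constant $C/u$. Every point of the circle is therefore within $Cu$ of a point where $|\ell|\le1$, and $\|\ell\|_\infty\le C$. Consequently $\av{e^\ell-1-\ell}\le Cu$. This places $a_*$ in a ball $\{K\le Cu\}$ of the AR($k$) model centred at $\tilde a_*$. By (\ref{dens}) that ball has volume at most $Cu^{k/2}$, and the lemma follows. $\Box$

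\medskip
Next we construct a radial vector field. Divergences are taken with respect to $J$.

\begin{lemma}\label{lfield}
There is $u_0=u_0(p)>0$ and a smooth vector field $V$ on $\{0<K<u_0\}$ such that
$$
\partial_VK=K,\qquad\|f_V\|\le C\sqrt K,\qquad\|f_V\|_\infty+|\dv V|\le C\log(2+KB).
$$
\end{lemma}

{\sl Proof.} Put $\varkappa=\log(2+KB)$, $h=(w-1)/(w+1)$ and $H=\av{h(w-1)}$. Since $h(w-1)\le2(\sqrt w-1)^2\le2|G|^2$, we have $\|h\|^2\le H\le2K$.

We claim that $H\ge cK$. Where $w\ge1/2$, one has $w-1-\log w\le Ch(w-1)$. The set $\{w<1/2\}$ has normalized measure at most $6H$. On this set, (\ref{ray}) with $|z|=1$ and $u=K$ gives
$$
w-1-\log w\le\log4+2p\log(1+16K/d).
$$
Moreover $\av{\log^2(1+16K/d)}\le CK$. By (\ref{Kw}) and the Cauchy--Schwarz inequality, $K\le CH+C\sqrt{HK}$. This proves the claim.

Define $\beta(\eta)\in\mathbb R^p$ by $v'\beta=\av{hf_v}$, and let $U=F^{-1}\beta$. Then $f_U=\sum_k\av{h\bar e_k}e_k$ is an orthogonal projection of $h$, so $\|f_U\|\le\sqrt{2K}$. If $y$ is the depth of $\zeta_k$, then $|e_k(e^{i\omega})|\le C\sqrt y/(y+|\omega-\omega_k|)$ for some $\omega_k$. Split the integral at $|\omega-\omega_k|=K$, using $|h|\le1$ on one part and $\|h\|^2\le2K$ on the other. This gives $|\av{h\bar e_k}|\le C\sqrt y\log(2+K/y)$. Hence $\|f_U\|_\infty\le C\varkappa$.

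Let $v_1,\dots,v_p$ be constant vectors that are $F$-orthonormal at the given point. Then
$$
\dv U=\sum_i\Big(v_i'\partial_{v_i}\beta-v_i'(\partial_{v_i}F)U+\tfrac12v_i'(\partial_UF)v_i\Big).
$$
The first terms are bounded, because $|h|\le1$ and $|\partial_vh|\le|f_v|$. By (\ref{der}) the others are $O(\|f_U\|_\infty)$. So $|\dv U|\le C\varkappa$.

Consider the functions of mean zero of the form $q/|a_\eta|^2$, where $q$ is a cosine polynomial of degree at most $p$. They form a space of dimension $p$. The map $v\mapsto2\Re f_v$ is an injection of $\mathbb R^p$ into this space, hence a bijection. In particular $w-1-K=2\Re f_v$ for some $v$. Therefore
$$
\partial_UK=2\av{(w-1-K)\Re f_U}=2\av{f_U\bar f_v}=\av{h(w-1-K)}=H-K\av h .
$$
As $|\av h|\le\sqrt{2K}$, we have $cK\le\partial_UK\le CK$ for small $K$. Further,
$$
|\partial_UH|\le C\av{|w-1||f_U|}\le C\av{(|G|+|G|^2)|f_U|}\le C\varkappa K,\qquad|\partial_U\av h|\le\|f_U\|.
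$$
Thus $|\partial_U\partial_UK|\le C\varkappa K$. The field $V=(K/\partial_UK)U$ has all the required properties. $\Box$

\medskip
In the rest of this section $\eps=(\eps_1,\dots,\eps_n)'$ is standard normal. For a power series $f=\sum f_jz^j$, let $T_m(f)$ be the $m\times m$ lower triangular Toeplitz matrix with entries $f_{i-j}$, and put $T=T_n$. Then
$$
T(fg)=T(f)T(g),\qquad\|T(f)\|\le\|f\|_\infty,\qquad\hs{T(f)}\le\sqrt n\,\|f\|,
$$
where $\hs\cdot$ is the Hilbert--Schmidt norm. We realize all the laws $\P_\eta$ on one probability space by taking $T(1/a_\eta)\eps$ as the sample. Then
\begin{equation}\label{rep}
v'S=\eps'T(f_v)\eps,\qquad v'M_nv=|T(f_v)\eps|^2,\qquad D=|T(1+G)\eps|^2-|\eps|^2 .
\end{equation}
Derivatives with respect to $\eta$ are taken with $\eps$ fixed.

\begin{lemma}\label{lmom}
For $\eta\in\Lambda_p$ and $q\ge1$,
\begin{gather*}
\E e^{c|Z|}\le C,\qquad\|\bar M-I\|_{L^q}\le C_q\big(B/n+\sqrt{B/n}\big),\\
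\|D-nK\|_{L^q}\le C_qA(A+\sqrt{nK}).
\end{gather*}
If $0<K<u_0$ and $\varkappa=\log(2+KB)$, then also
$$
\|\partial_V(D-nK)\|_{L^q}\le C_q\varkappa A(A+\sqrt{nK}),\qquad\big\|\partial_V|Z|^2\big\|_{L^q}\le C_q\varkappa .
$$
\end{lemma}

{\sl Proof.} A centred Gaussian quadratic form, divided by the Hilbert--Schmidt norm of its matrix, has a bounded exponential moment. Since $T(f_v)$ has trace zero, this gives the bound on $Z$.

Let $f,g$ be real rational functions of degree at most $2p$ without poles in the closed disc. The trace of $T(f)'T(g)$ differs from $n\av{f\bar g}$ by at most $\sum j|f_jg_j|$. Now $\pi\sum jf_j^2$ is the area of the image of the disc under $f$, counted with multiplicity. So $\sum jf_j^2\le2p\|f\|_\infty^2$. Hence
$$
\big\|\eps'T(f)'T(g)\eps-n\av{f\bar g}\big\|_{L^q}\le C_q\|f\|_\infty\big(\|g\|_\infty+\sqrt n\,\|g\|\big).
$$
For $\bar M$, take $f=g=f_v$ with $n\|f_v\|^2=1$. For $D$, take $f=2+G$ and $g=G$. For $\partial_VD$, take $f=1+G$ and $g=2(1+G)f_V$; here $\av{f\bar g}=\partial_VK$ and $\|g\|\le C\varkappa\sqrt K$.

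The last bound follows by differentiating $|Z|^2=S'(nF)^{-1}S$, since $v'\partial_VS=\eps'T(f_vf_V)\eps$ and $\pm\partial_VF\le2\|f_V\|_\infty F$. $\Box$

\begin{lemma}\label{lsmall}
Fix $b\ge1$ and an integer $k\ge1$. For all large $n$ the following hold, with constants depending on $p,b,k$.

{\rm(i)} For $\eta\in[\Lambda_p]$, $0\ne v\in\mathbb R^p$, $f=f_v$ and $s>0$,
$$
n\sum_{j<n}f_j^2\le C\hs{T(f)}^2,\qquad\P\big(|T(f)\eps|^2\le s\hs{T(f)}^2\big)\le Cs^k .
$$

{\rm(ii)} If $B\le bn$, then $\P(D\le s)\le C(s/nK)^k$ for $s\ge1$. If also $A\ge C$, then $D$ has a density bounded by $C/A^2$.
\end{lemma}

{\sl Proof.} Suppose first that all roots of $\eta$ have depth at least $1/(bn)$. Let $f$ be a real polynomial of degree at most $p$ divided by $a_\eta$. We show that
\begin{equation}\label{tur}
\hs{T_m(f)}^2\ge cn\|f\|^2,\qquad\|T_m(f)\|\ge c\|f\|_\infty\qquad\big(n/(4k)\le m\le n\big).
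\end{equation}
Put $l=\lfloor m/(2p)\rfloor$ and $g(z)=\prod_j(1-\zeta_j^lz^l)$. Then $c\le|g|\le2^p$ on the circle, and $P=gf$ is a polynomial of degree at most $m/2$. Clearly $\hs{T_m(P)}^2\ge m\|P\|^2/2$. Applying $T_m(P)$ to the vectors $(e^{-ij\omega})_{j\le m}$ gives $\|T_m(P)\|^2\ge\|P\|_\infty^2/2$. Since $T_m(P)=T_m(g)T_m(f)$, we obtain (\ref{tur}).

(i) Apply (\ref{tur}) to $f((1-1/n)z)$. This yields $\hs{T_m(f)}^2\ge cn\sum_{j<n}f_j^2\ge c\hs{T(f)}^2$, and in particular the first bound.

Next take $2k$ consecutive blocks of length $m=\lfloor n/(2k)\rfloor$. Given the earlier noise, each block of $T(f)\eps$ is a constant vector plus $T_m(f)$ applied to a standard normal vector. Successive conditioning gives
$$
\E e^{-\mu|T(f)\eps|^2}\le\det\big(I+2\mu T_m(f)'T_m(f)\big)^{-k}\le\big(2\mu\hs{T_m(f)}^2\big)^{-k}.
$$
The choice $1/\mu=s\hs{T(f)}^2$ proves the second bound.

(ii) Put $y=nK$; we may assume $s<y$. We have $D\ge|T(G)\eps|^2-2\sqrt y\,|Z|$, and $\hs{T(G)}^2\ge cy$ by (\ref{tur}). Let $s_1=y^{2/3}s^{1/3}$. The event $D\le s$ implies $|T(G)\eps|^2\le3s_1$ or $|Z|\ge y^{1/6}$. Now use (i) with $3k$ in place of $k$, and Lemma \ref{lmom}.

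For the density, take $m=\lfloor n/2\rfloor$. By (\ref{tur}) there is a real unit vector $e$ with $|T_m(1+G)e|\ge cA$. For $x=(\alpha e,\beta e,0)\in\mathbb R^n$, the first two blocks of $T(1+G)x$ give
$$
|T(1+G)x|\ge A\max\big(c|\alpha|,\ c|\beta|-|\alpha|\big)\ge c_1A|x| .
$$
Condition on the component of $\eps$ orthogonal to the plane of these $x$. Then $D$ is a quadratic polynomial in two standard normal variables, and its quadratic part is at least $(c_1^2A^2-1)|x|^2$. For large $A$, the set where $D$ falls in an interval of length $l$ therefore has area at most $Cl/A^2$. $\Box$

\medskip
The last lemma plays the role of a local limit theorem. Here $t$ is large and $n\ge t^2$.

\begin{lemma}\label{lsm}
Let $g$ be piecewise continuous, with $0\le g\le1$ and $g(y)=0$ for $|y-t|>2\log^2t$. Then
\begin{equation}\label{s1}
\int_{B\ge n/(4\sqrt t)}g(nK)\,dJ_n\le Ct^{p/2-1-\delta/4}.
\end{equation}
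Let $Y=D$ or $Y=D+|Z|^2$. Let $\chi$ be either $\chi_0$ or the function in Step 4(d) of Section 2. Then
\begin{equation}\label{s2}
\left|\int\chi\,\E g(Y)\,dJ_n-\int\chi\,g(nK)\,dJ_n\right|\le Ct^{p/2-1-\delta/4}.
\end{equation}
\end{lemma}

{\sl Proof.} Put $U=V/(nK)$, so that $\partial_U(nK)=1$. Put $g_1(y)=\int_{-\infty}^yg$, so that $0\le g_1\le4\log^2t$. Let $\chi$ be any Lipschitz function with compact support in $\Lambda_p\cap\{t/2\le nK\le2t\}$. For every smooth $Y$, integration by parts gives
\begin{equation}\label{ibp}
\int\chi\,g(Y)\,\partial_UY\,dJ_n=-\int g_1(Y)\,\dv(\chi U)\,dJ_n .
\end{equation}
All the functions $\chi$ that we use are products of uniformly Lipschitz functions of $\log K$, $\log A$ and $\log B$. Their supports are compact by (\ref{B}). By Lemma \ref{lfield} and (\ref{der}),
\begin{equation}\label{dvb}
|\dv(\chi U)|=\frac{|\partial_V\chi+\chi\dv V-\chi|}{nK}\le\frac Ct\log(2+KB).
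\end{equation}

To prove (\ref{s1}), take $Y=nK$ and $\chi=\varphi(nK/t)\,\varphi(tB/(mn))$. By (\ref{ibp}), (\ref{dvb}) and Lemma \ref{llayer},
$$
\int\chi\,g(nK)\,dJ_n\le Ct^{p/2-1}(\log^2t)\,m^{-1/(2p)}\log(2+m).
$$
Summation over $m=2^j\sqrt t/4$, $j\ge0$, gives the bound $Ct^{p/2-1-1/(4p)}\log^3t$. This implies (\ref{s1}).

In (\ref{s2}), we have $A^2\le Ct^{1-\delta}$ and $KB\le Ct$ on the support of $\chi$. By Lemma \ref{lmom}, for each $\eta$ in this support,
$$
|Y-nK|\le t^{1-\delta/3},\qquad|\partial_UY-1|\le t^{-\delta/3}
$$
outside an event of negligible probability. The moments of $\partial_UY$ are bounded. Let $I$ and $I_0$ be the two integrals in (\ref{s2}), and let $I_1$ be the expectation of the left side of (\ref{ibp}). Up to a negligible term, $|I-I_1|\le t^{-\delta/3}I$.

Now compare (\ref{ibp}) for $Y$ and for $nK$. Outside the exceptional event, $g_1(Y)=g_1(nK)$ unless $|nK-t|\le2t^{1-\delta/3}$. By (\ref{dens}) this shell has volume $O(t^{p/2-\delta/3})$. Hence (\ref{dvb}) gives
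$$
|I_1-I_0|\le Ct^{p/2-1-\delta/3}\log^3t .
$$
Finally $I_0\le Ct^{p/2-1}\log^2t$ by (\ref{dens}). These three estimates imply (\ref{s2}). $\Box$

\section{Appendix.}

We first record two known results and then prove Theorems \ref{tvol}--\ref{tseq}. The partial autocorrelations of a symmetric probability measure on the circle are its Verblunsky coefficients. We number them from $1$.

\medskip
{\bf Theorem A} (Killip and Nenciu (2004), Theorem 2 and Section 5, with $a=b=-1/2$). {\it Let $\beta>0$ and $\alpha_{2N}=-1$. Let $\alpha_1,\dots,\alpha_{2N-1}\in(-1,1)$ be independent, with densities proportional to
\begin{align*}
&(1-\alpha^2)^{(2N-j-1)\beta/4-1/2}&&\text{for odd }j,\\
&(1-\alpha)^{(2N-j-2)\beta/4}(1+\alpha)^{(2N-j)\beta/4-1}&&\text{for even }j.
\end{align*}
The measure with these partial autocorrelations is $\nu_N=\frac12\sum_{k=1}^N\mu_k(\delta_{e^{i\phi_k}}+\delta_{e^{-i\phi_k}})$. The weights $\mu_k$ have the Dirichlet law with all parameters $\beta/2$. They are independent of the angles, whose density on $(0,\pi)^N$ is proportional to $\prod_{j<k}|2\cos\phi_j-2\cos\phi_k|^\beta$.}

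\medskip
{\bf Theorem B} (Rotar' (1979); Mossel, O'Donnell and Oleszkiewicz (2010)). {\it Let the $\xi_j$ be bounded i.i.d.\ variables with mean zero and variance one. Consider a sequence of real matrices $(c_{jk})$ with zero diagonals, bounded Hilbert--Schmidt norms and $\max_j\sum_k(c_{jk}^2+c_{kj}^2)\to0$. Then $\E\exp(i\sum c_{jk}\xi_j\xi_k)$ differs by $o(1)$ from its value for standard normal $\xi_j$.}

\medskip
{\sl Proof of Theorem \ref{tvol}.} Parametrize $\eta\in\Lambda_p$ by its partial autocorrelations $\alpha\in(-1,1)^p$. Then $\det F=\prod_j(1-\alpha_j^2)^{-j}$. The $j$th step of the Levinson recursion has Jacobian
$$
\det(I-\alpha_j\mathcal R)=(1-\alpha_j)^{\lfloor j/2\rfloor}(1+\alpha_j)^{\lfloor(j-1)/2\rfloor},
$$
where $\mathcal R$ reverses the order of $j-1$ coordinates. Therefore
\begin{equation}\label{Jalpha}
J(d\eta)=\prod_{j\ {\rm odd}}\frac{d\alpha_j}{\sqrt{1-\alpha_j^2}}\ \prod_{j\ {\rm even}}\frac{d\alpha_j}{1+\alpha_j}.
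\end{equation}
Put $\Delta=\prod_{j\le p}(1-\alpha_j^2)$ and $I(s)=\int\Delta^s\,dJ$. In this integral an odd index contributes the factor $\sqrt\pi\,\Gamma(s+\frac12)/\Gamma(s+1)$, and an even index the factor $\sqrt\pi\,\Gamma(s)/\Gamma(s+\frac12)$. So $I(s)$ is the value stated in the theorem.

Take $\beta=2s/N$ in Theorem A and let $N\to\infty$. This is the high temperature limit of random matrix theory, and what follows is an instance of the identity of Cifarelli and Regazzini (1990) for Dirichlet means. The law of $(\alpha_1,\dots,\alpha_p)$ converges to $\Delta^sJ/I(s)$. The moments of $\nu_N$ up to order $p$ coincide with those of the spectral measure $\Delta|a_\eta|^{-2}d\omega/(2\pi)$. Thus, for $q=|a_\theta|^2+\epsilon$ with $\epsilon>0$,
$$
\int q\,d\nu_N=\Delta(1+K)+\epsilon .
$$
For positive numbers $q_k$, Dirichlet weights with parameters $s/N$ satisfy $\E(\sum\mu_kq_k)^{-s}=\prod q_k^{-s/N}$. Hence
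\begin{equation}\label{dir}
\E\big(\Delta(1+K)+\epsilon\big)^{-s}=\E\exp\Big(-\frac sN\sum_{k=1}^N\log q(e^{i\phi_k})\Big).
\end{equation}

We compare the angles with independent uniform ones. The product $\prod_{j<k}|2\cos\phi_j-2\cos\phi_k|$ is the modulus of the determinant with rows $(1,2\cos\phi_k,\dots,2\cos(N-1)\phi_k)$. By Hadamard's inequality it is at most $(4N)^{N/2}$. Under the uniform law its logarithm has mean zero, so by Jensen's inequality its $\beta$th power has mean at least one. The density of the angles relative to the uniform law is therefore at most $(4N)^s$. By Hoeffding's inequality, the average in (\ref{dir}) converges in probability to $\av{\log q}$.

Both integrands in (\ref{dir}) are bounded, and in the limit
$$
\frac1{I(s)}\int\big(\Delta(1+K)+\epsilon\big)^{-s}\Delta^s\,dJ=\exp\big(-s\av{\log(|a_\theta|^2+\epsilon)}\big).
$$
Let $\epsilon\downarrow0$ and use monotone convergence. For every $\theta\in[\Lambda_p]$ we have $\av{\log|a_\theta|^2}=0$. Hence $\int(1+K)^{-s}dJ=I(s)$. Uniqueness of the Laplace transform gives the assertion on volumes. $\Box$

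\medskip
{\sl Proof of Theorem \ref{tiid}.} Let $\theta=\theta_n$ be any sequence in $[\Lambda_p]$, and take $\eta=\theta$ in (\ref{rep}). Put
$$
F_n=\E_\theta M_n,\qquad Z_n=F_n^{-1/2}S,\qquad H_n=F_n^{-1/2}M_nF_n^{-1/2}.
$$
The entries of $Z_n$ and $H_n$ have the form $\eps'T_i\eps$ and $\eps'T_i'T_j\eps$, where $T_i=T(f_{v_i})$ and $\hs{T_i}=1$. By Lemma \ref{lsmall}(i), the rows and columns of $T_i$ have squared norms $O(1/n)$. The same is then true of $T_i'T_j$, whose diagonal entries are $O(1/n)$.

By the weak law of large numbers, the diagonal parts of these forms may be replaced by their means. Replacing each $\eps_k$ by a bounded standardized function $\xi_k$ of it changes the off-diagonal parts by $O(\|\eps_1-\xi_1\|_{L^2})$ in $L^2$. We may therefore apply Theorem B to linear combinations of the entries. It shows that, along any subsequence on which $(Z_n,H_n)$ converges in law for Gaussian noise, it has the same limit for the given noise.

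For Gaussian noise $(Z_n,H_n)$ is tight, and so is $H_n^{-1}$. Indeed, $\P(\|H_n\|>m)\le p/m$. Lemma \ref{lsmall}(i) with $k=p+1$, applied on a net of mesh $s/m$ in the unit sphere, then gives
$$
\P(\lambda_{\min}(H_n)<s)\le p/m+Cm^ps\qquad(s<1<m).
$$

Finally,
$$
W_n(\theta)=\max\big\{2v'Z_n-v'H_nv:\ v\in F_n^{1/2}([\Lambda_p]-\theta)\big\}.
$$
The set here contains $0$, so a maximizer satisfies $|v|\le2|Z_n|/\lambda_{\min}(H_n)$. Consequently $W_n$ is a locally Lipschitz function of $(Z_n,H_n)$ on $\{H_n>0\}$, uniformly in $n$ and $\theta$. It follows that the L\'evy distance between the laws of $W_n(\theta)$ under the two noises tends to zero uniformly in $\theta$. Apply (\ref{main}) at $t\pm\epsilon$ and let $\epsilon\to0$.

The last assertion holds because $n^{-1}\min_{[\Lambda_p]}R_n=n^{-1}(\sum\eps_k^2-W_n(\theta))$ tends to one in probability, uniformly in $\theta$. $\Box$

\medskip
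{\sl Proof of Theorem \ref{tseq}.} Constants may now depend on $L$. Let $E$ be the event in (\ref{seq}). Let $\tau$ be the first $k\in[n,Ln]$ with $W_k(\theta)>t$, and put $\tau=\lfloor Ln\rfloor$ if there is none. Fix $\epsilon\in(0,1/L)$ and set
$$
\Omega=\{\epsilon t/2\le nK\le2t/\epsilon,\ B\le2n/\sqrt t\}.
$$
Let $\rho$ be the mass of $\Omega$ under $\mathcal N(\theta(\tau),M_\tau^{-1})$. We write $S_k,Z_k,\bar M_k,D_k$ for the quantities of Section 2 at sample size $k$. As in (\ref{mix}),
\begin{equation}\label{mix2}
e^{t/2}\E_\theta[\rho;E]=(2\pi)^{-p/2}\int_\Omega\E_\eta\Big[(\tau/n)^{p/2}\sqrt{\det\bar M_\tau}\,e^{-(Q_\tau-t)/2};E\Big]dJ_n .
\end{equation}

Let $\eta\in\Omega$. Outside an event of negligible probability, (\ref{good}) holds for all $k\in[n,Ln]$ at once. For $Z_k$ this follows from Doob's inequality. For $\bar M_k$, apply Lemma \ref{lmom} on a grid of step $\lfloor n/t\rfloor$ and use the monotonicity of $M_k$. We may also assume that $|\eps_k|$ and $|F^{-1/2}X_{k-1}|$ are at most $n^{1/20}$ for $k\le Ln$, since these are norms of centred normal vectors with covariance at most the identity. Then, uniformly in $k\in[n,Ln]$,
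$$
W_k=Q_k=D_k+|Z_k|^2+o(1)=(1+o(1))\,kK .
$$
Since $K=O(n^{-1/2})$, the one-step increments of $D_k$ and $|Z_k|^2$ are $o(1)$.

Put $y=nK/t$. If $1/L<y<1$, then $E$ occurs, $Q_\tau=t+o(1)$ and $\tau/n\to1/y$. If $y>1$, then $\tau=n$ and $Q_\tau-t\to\infty$. If $y<1/L$, then $E$ does not occur. These statements are uniform for $y$ bounded away from $1/L$ and $1$, and the integrand in (\ref{mix2}) is bounded. By Lemma \ref{llayer}, the restriction on $B$ removes a volume $o(t^{p/2})$. So (\ref{dens}) gives
\begin{equation}\label{seqmain}
e^{t/2}\E_\theta[\rho;E]\sim\frac{(t/2)^{p/2}}{\Gamma(p/2)}\int_{1/L}^1y^{-p/2}y^{p/2-1}dy=\frac{(t/2)^{p/2}\log L}{\Gamma(p/2)} .
\end{equation}

For the remainder put $Z_*=\max_{k\le Ln}|(nF)^{-1/2}S_k|$. By Doob's inequality we can fix $r$ so that $\E_\eta e^{4rZ_*}\le C$. The argument for (\ref{rem}), applied to $R_\tau$, gives
$$
e^{t/2}\E_\theta[1-\rho;E]\le C\int_{B\le bn}\E_\eta\big[(1-\rho)\,e^{rZ_*}e^{-(D_\tau-t)_+/2}\big]\,dJ_n .
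$$
Since $D_\tau\ge|T(G)\eps|^2-2\sqrt{nK}\,Z_*$, the proof of Lemma \ref{lsmall}(ii) shows that (\ref{far}) holds for $D_\tau$. By H\"older's inequality the integrand is at most
$$
C_k\,\big(\E_\eta(1-\rho)\big)^{1/4}\min\{1,(t/nK)^k\}.
$$
The sets $\{nK<\epsilon t\}$ and $\{nK>t/\epsilon\}$ contribute at most $C\sqrt\epsilon\,t^{p/2}$. In between, the part with $B>n/\sqrt t$ has volume $o(t^{p/2})$ by Lemma \ref{llayer}. On the rest, $\E_\eta(1-\rho)$ is negligible as in Step 4(e). Combining this with (\ref{seqmain}), and letting first $t\to\infty$ and then $\epsilon\to0$, we obtain (\ref{seq}). $\Box$

\end{document}
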